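# Predicting Diffusion Games on Grids and Hypercubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competitive diffusion game of Alon et al. [1], a vertex with a unique nearest player goes to that player. To analyze equilibria on grids and hypercubes, Bulteau, Froese, and Talmon [3] handled tied vertices by arguments specific to three and four players. We ask whether the outcome on these graphs can be predicted when the number of players is part of the input. For infinite grids we find a sharp threshold. With two unbounded sides and any number of bounded ones, the outcome has a computable finite description. With three unbounded sides and sufficiently many bounded ones, it is undecidable whether a given player colors a given vertex, and the same holds on $\mathbb N^d$ for all sufficiently large $d$. On hypercubes the problem is EXP-complete, and it is EXP-hard to tell whether a player obtains more than 99% or less than 1% of the vertices.

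## 1 Introduction

Competitive diffusion games [1] describe rival products spreading through a network. Each player picks one vertex, and her color then advances along the edges. A vertex that is reached by two colors at once is removed and passes nothing on. Any analysis of this game starts by finding out who colors which vertex.

Distances answer part of this question, since a vertex with a unique nearest player gets her color. Ties are less orderly. If two players choose $(1,0)$ and $(0,1)$ in the planar grid, then a whole quadrant is tied, yet they color all of it except its diagonal. If $d$ players choose the unit vectors of the $d$-dimensional hypercube, then no vertex with two or more ones is ever colored. Bulteau, Froese, and Talmon [3] have to deal with ties on both classes. Their theorem on grids needs an argument showing that two tied players cannot block each other completely [3, Proposition 1]. Their theorem on hypercubes rests on the fact that certain four-player profiles leave all tied vertices uncolored [3, Lemma 7].

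Grids and hypercubes contain no obstacles, so one might expect a general rule behind these arguments. We ask whether there is one. It turns out that there is on grids with two unbounded sides. Given a third unbounded side and enough bounded ones, however, finitely many players can carve an infinite computer out of the empty grid.

We list our results in Section 1.2 and fix notation in Section 1.3. Sections 2 and 3 treat grids with two and three unbounded sides, and Section 4 treats hypercubes.

### 1.1 Related Work

Research on the model has concentrated on pure Nash equilibria. Roshanbin [14] and Etesami and Başar [8] studied two players on grids, the latter also on hypercubes. Bulteau et al. [3], the work closest to ours, and Enomoto et al. [7] considered more players. Deciding whether an equilibrium exists is NP-hard on general graphs [8]. There the graph is listed explicitly, so the outcome of a profile is easily found by simulation. Etesami and Başar remark that removed vertices complicate prediction, but we know of no earlier result on its complexity on grids or hypercubes. In the related Voronoi games [6, 15], a vertex is assigned by comparing distances, and shares can be estimated by sampling.

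The propagation process is a freezing cellular automaton, and suitably designed automata of this kind are universal [2]. Closest in spirit to Section 3 is Cairns's theorem [4] that prediction is undecidable for three-dimensional sandpiles. His initial configurations contain an infinite periodic circuit, whereas ours are finite and must generate their own periodicity.

We use several known ideas. These are two-counter machines [11], Post's observation that deterministic computations may be followed along undirected edges [13], computation inside subgraphs of hypercubes [10], and hardness through succinct descriptions [12]. The persistence argument in Lemma 1 is inspired by the period-two behavior of symmetric threshold networks [9].

### 1.2 Our Results

The problem PREDICTION asks, for a given profile with any finite number of players and a given vertex, whether Player 1 colors that vertex.

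We first show that PREDICTION is decidable on $K\square\mathbb N^2$ for every finite graph $K$, and we describe the shape of all outcomes (Theorem 1). We then show that it is undecidable on $H_s\square\mathbb N^3$ and on $\mathbb N^d$ for all sufficiently large $s$ and $d$, where $H_s$ is the $s$-dimensional hypercube. For large $s$, no algorithm can even approximate a player's eventual share of the finite grids $2\times\dots\times2\times n\times n\times n$ with $s$ short sides as $n$ grows (Theorem 2). Finally, we prove that PREDICTION on hypercubes is EXP-complete, so that it has no polynomial-time algorithm, and that approximating shares is EXP-hard (Theorem 3). In all our constructions the players choose distinct vertices.

### 1.3 Preliminaries

**Notation.** We regard $\mathbb N=\{0,1,\dots\}$ and $P_n=\{0,\dots,n-1\}$ as paths. The symbol $\square$ and powers of graphs denote Cartesian products, and $H_d:=P_2^d$. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $|z|$ for the *weight* of $z$, that is, its coordinate sum. The points $z-e_i$ are the *predecessors* of $z$, and the points $z+e_i$ are its *successors*. In $K\square Z$, the set $\{b\}\times Z$ is the *fiber* $b$.

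**Diffusion Game on Graphs.** Finitely many players each choose a vertex of a locally finite graph, called a *seed*. At time 0 each seed gets the color of its player, or is removed if several players chose it. All other vertices are *blank*. In each later step, every blank vertex with a colored neighbor is *settled*: it is colored if it sees exactly one color, and removed otherwise. We write $t(v)\in\mathbb N\cup\{\infty\}$ for the time at which $v$ is settled, and call its final state its *fate*. On a finite graph, a player's *share* is the fraction of vertices that get her color.

Both parts of the following observation follow by induction on time. For the second, see also [3, Observation 1].

**Observation 1.**

1. *The outcome is the only assignment of times and fates that is correct on the seeds and obeys the following local rule at every other vertex $v$. The time $t(v)$ is one plus the least time of a colored neighbor. The neighbors attaining this minimum are the* parents *of $v$. If they agree, then $v$ gets their color, and otherwise it is removed. Without a colored neighbor, $v$ stays blank.*
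2. *The time $t(v)$ is at least the distance from $v$ to the nearest seed. If a single player is nearest, then $v$ gets her color at exactly this time.*

The *lag* of a settled vertex $(b,z)$ of $K\square\mathbb N^m$ is $t(b,z)-|z|$. A parent of a vertex of lag $\ell$ is a predecessor of lag $\ell$, a vertex of lag $\ell-1$ in an adjacent fiber, or a successor of lag $\ell-2$. Among vertices of equal lag, colors therefore move only forward, as in the following operation.

**Definition 1.** The *sweep* of $\Omega\subseteq\mathbb N^m$ from *sources* $S_1,\dots,S_r\subseteq\mathbb N^m$ treats the points $z\in\Omega$ in order of weight. Let $I(z)$ consist of all $i$ with $z\in S_i$ and all colors of predecessors of $z$. If $I(z)=\{i\}$, then $z$ gets color $i$. All other points, including those outside $\Omega$, are uncolored.

In every sweep,

$$\text{a successor of a point of color } c \text{ has color } c \text{ or is uncolored.}\tag{1}$$

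## 2 Grids with Two Unbounded Sides

A *line* of $\mathbb N^2$ is a row, a column, or a diagonal $\{x-y=\delta\}$. A *lower sector* is a set $\{y\ge M,\ x-y\ge M'\}$ with $M,M'\in\mathbb N$, and an *upper sector* is the mirror image of one. A function on $\mathbb N^2$ is *tame* if it is eventually constant along every line and is constant on some lower and on some upper sector.

Finitely many lines cover the complement of two such sectors. Hence a function is tame if and only if, for some $M$, it depends only on the truncations of $x$, $y$, and $x-y$ to $[-M,M]$. A set is tame if its indicator function is. Shifts and pointwise operations preserve tameness.

In this section we prove the following.

**Theorem 1.** *For every finite graph $K$ and every profile on $K\square\mathbb N^2$, fate and lag are tame functions on every fiber. They can be computed from $K$ and the profile. In particular, PREDICTION is decidable on these graphs.*

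The idea is to order the process by lag instead of time. We show that each lag contributes a tame pattern and that only finitely many lags occur.

**Lemma 1.** *A sweep of a tame set from tame sources is tame.*

*Proof.* Let $f(z)$ be the color of $z$, with $f(z)=0$ if $z$ is uncolored.

*Rows and columns.* We use induction on $y$. Far out on row $y$, the given sets and the row below are constant, so $f(x,y)=\varphi(f(x-1,y))$ for a fixed map $\varphi$. This map is the identity, or is zero, or sends $0$ and one color $c$ to $c$ and all other colors to $0$. In each case its iterates stabilize. Columns are symmetric.

*Diagonals.* Choose $M$ such that the given sets depend only on the truncations to $[-M,M]$. We claim that, for $z=(x,y)$,

$$f(z)=c\neq0\ \text{ and }\ x,y>M\quad\Longrightarrow\quad f(z+\mathbf 1)=c.\tag{2}$$

The point $z+\mathbf 1$ lies in the same given sets as $z$, and by (1) its predecessors carry no color other than $c$. This proves (2) if $z\in S_c$. Otherwise $z$ has a predecessor $z'$ of color $c$. The same remarks apply to $z'+\mathbf 1$, which has $z$ as a predecessor and thus gets color $c$. It passes this color to its successor $z+\mathbf 1$. By (2), every diagonal is eventually constant.

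*Sectors.* By symmetry, we only consider $\Sigma=\{y\ge M,\ x-y\ge M\}$. If $\Sigma$ lies outside $\Omega$ or in two sources, then $f=0$ on $\Sigma$. If it lies in $\Omega$ and in exactly one source $S_c$, then $f\in\{0,c\}$ on $\Sigma$, and so $f=c$ wherever both predecessors lie in $\Sigma$.

Finally, let $\Sigma\subseteq\Omega$ meet no source. Choose $M'\ge M$ such that $f$ is constant on the bottom row of $\Sigma'=\{y\ge M+1,\ x-y\ge M'\}$. If $f$ does not vanish on $\Sigma'$, take a colored point of $\Sigma'$ with least $y$. All points to its right have its color, either by the choice of $M'$ or because the points below them are uncolored. By (2), this color fills a sector. ∎

*Stage* $\ell$ consists of the vertices of lag $\ell$, together with their fates. Lags are bounded below by Observation 1.

In each fiber, the colors of stage $\ell$ arise from a sweep. The set $\Omega$ consists of the vertices in no earlier stage. The source $S_i$ consists of the seed of Player $i$, if its lag is $\ell$, and of the vertices that see color $i$ with lag $\ell-1$ in an adjacent fiber or with lag $\ell-2$ on a successor. The removed vertices of the stage are those with $|I(z)|\ge2$. By induction and Lemma 1, every stage is tame in every fiber.

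**Lemma 2.** *Only finitely many stages are nonempty.*

*Proof.* Any two lower sectors intersect, and so do any two upper sectors. Hence there is an $\ell_0\ge1$ such that no stage $\ell\ge\ell_0$ contains a sector of any fiber. We call these stages *late* and the others *early*. Late stages contain no seeds.

Choose $M$ such that all early stages are constant on $\Sigma=\{y\ge M,\ x-y\ge M\}$ in every fiber. Suppose that a late stage meets $\{b\}\times\Sigma$. Then no early stage meets this set. Nor does an early stage color $\{b'\}\times\Sigma$ for a neighbor $b'$ of $b$, since all of $\{b\}\times\Sigma$ would then have lag exactly $\ell_0$.

A stage *takes* a line of a fiber if it colors all but finitely many of its vertices. Otherwise, by tameness, it colors only finitely many of them.

**Step 1:** *No late stage takes a diagonal $\delta\ge M$ or a row $y\ge M$.*

Let $\ell$ be the first late stage that takes such a diagonal, say in fiber $b$. Since the stage is tame and contains no sector, it takes a largest diagonal $\delta$ there. A vertex far out on diagonal $\delta+1$ of this fiber has all its neighbors on the diagonals $\delta$, $\delta+1$, and $\delta+2$, and none of them is colored in an earlier stage. Stage $\ell$ colors its predecessor on $\delta$, but not the one on $\delta+2$. Thus the stage takes $\delta+1$, a contradiction.

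For rows, choose the first stage and the largest row $y$ in the same way, and let $c$ be the eventual color of this row. Far out on row $y+1$, no vertex has a neighbor colored in an earlier stage, and each has a parent of color $c$ below it. So each is colored $c$ or removed, and hence all from the second one on are colored $c$. This is again a contradiction.

By Step 1 and its mirror image, late stages take only finitely many lines, each at most once. So there is an $\ell_1\ge\ell_0$ such that each stage $\ell\ge\ell_1$ colors only finitely many vertices.

**Step 2:** *These stages together color only finitely many vertices.*

Let $U$ be the set of vertices in no stage below $\ell_1+2$. No vertex of $U$ has a colored neighbor of lag below $\ell_1$. Choose $M'$ such that, in every fiber, $U$ depends only on the truncations to $[-M',M']$. Choose $R\ge3M'$ such that stages $\ell_1$ and $\ell_1+1$ color no vertex with $|z|\ge R$.

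Suppose that $\ell\ge\ell_1+2$ is the first later stage to color such a vertex, and consider a fiber in which it does so. A vertex of $U$ with $|z|>R$ has no neighbor colored in an earlier stage. It therefore gets color $c$ whenever $c$ is the only color that stage $\ell$ gives to its predecessors.

Assume first that the stage colors a vertex with $|z|\ge R$ and $y\le M'$, and take one with least $y$. All vertices to its right lie in $U$, and the stage colors none of those directly below them. So it colors them all, which is impossible. The case $x\le M'$ is symmetric.

Otherwise the stage gives some color $c$ to a vertex $z$ with $|z|\ge R$ and $x,y>M'$. By the choice of $\ell$, a parent $z'$ of $z$ must be a predecessor. The sequence

$$z',\quad z,\quad z'+\mathbf 1,\quad z+\mathbf 1,\quad z'+2\cdot\mathbf 1,\quad\dots$$

lies in $U$. From the third term on, each term has the previous term as a predecessor, and both its predecessors are successors of the term before that. By (1) and induction, the stage colors every term, which is impossible.

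Thus the lags of colored vertices are bounded. The lag of a removed vertex exceeds that of a parent by at most two. ∎

*Proof of Theorem 1.* The outcome consists of finitely many tame stages, so it is tame. To compute it, enumerate all tame assignments of fates and lags, each given by a finite table and a bound $M$ exceeding the coordinates of the seeds. The validity of the local rule at a vertex depends only on its fiber and its truncations to $[-M-1,M+1]$. Each candidate can therefore be tested in finite time, and by Observation 1 only the true outcome passes. ∎

## 3 Grids with Three Unbounded Sides

We now show that Theorem 1 does not extend to a third unbounded side.

**Theorem 2.** *For all sufficiently large $s$ and $d$, PREDICTION is undecidable on $H_s\square\mathbb N^3$ and on $\mathbb N^d$.*

*Moreover, let $0<\varepsilon<1/2$ and let $s$ be sufficiently large in terms of $\varepsilon$. From a Turing machine one can compute a profile such that, for all sufficiently large $n$, the share of Player 1 on $H_s\square P_n^3$ is above $1-\varepsilon$ if the machine halts, and below $\varepsilon$ otherwise.*

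The proof rests on one effect. If two fibers carry the same pattern in different colors, then they cut this pattern out of a common neighbor. We iterate this effect to produce doubly periodic patterns, and assemble these into a maze in which Player 1 has to follow a two-counter machine.

Throughout, $Z$ is either $\mathbb N^3$ or a cube $P_n^3$ large enough to hold the seeds. Subsets of $\mathbb N^3$ are tacitly intersected with $Z$.

**Definition 2.** A *printer* is a finite rooted tree $T$ with a profile on $T\square\mathbb N^3$. It *prints* $S\subseteq\mathbb N^3$ with lag at most $\Lambda$ if, for every $Z$, all vertices of $T\square Z$ are settled with lag at most $\Lambda$, and the colored vertices of the root fiber are exactly those in $S$. Such a set $S$ is *printable*.

For example, let $c\ge1$, let $T$ be a single vertex, and place seeds at $je_i$ for $j\in\{0,\dots,c-1,c+1\}$. A point with $z_i\ne c$ has a unique nearest seed. A point with $z_i=c$ is removed by its neighbors $z\pm e_i$. This *elementary printer* prints $\{z_i\neq c\}$ with lag at most 0.

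**Definition 3.** A *maze* consists of a finite graph $K$, sets $O_b\subseteq\mathbb N^3$ for $b\in K$, and distinct vertices $a_1,\dots,a_r$ with $O_{a_i}=\mathbb N^3$. Its game is played on the subgraph of $K\square Z$ induced by the *open* vertices $\{(b,z):z\in O_b\}$, with Player $i$ at $(a_i,0)$.

**Lemma 3.** *Suppose that the complement of each $O_b$ is a finite union of printable sets. Then there are a graph $K'$, obtained by attaching pendant trees to $K$, and a profile on $K'\square\mathbb N^3$ such that, for every $Z$,*

- *open vertices have the same fates as in the maze game, with times increased by a constant,*
- *the other vertices of $K\square Z$ are removed, and*
- *all vertices that are not open are settled, with lags bounded independently of $Z$.*

*The graph $K'$ depends on the printers only through their trees and a common lag bound $\Lambda\ge0$.*

*Proof.* For each printer needed for $O_b$, take two copies with separate players and join both roots to $b$. Attach a path of length $\Lambda+2$ to each $a_i$, and move Player $i$ to the point $0$ in the fiber at its far end.

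We claim that the outcome is as follows. Each printer behaves as it does alone. The fibers on the path of Player $i$ get color $i$ with lags $0,1,2,\dots$. The maze game runs with delay $\Lambda+2$. A vertex $(b,z)$ with $z\notin O_b$ is removed one step after the first adjacent root vertex is colored.

We check the local rule. In the maze game all lags are nonnegative, and fiber $a_i$ gets color $i$ with lag 0. So the rule holds along the attached paths, and open vertices now have lag at least $\Lambda+2$, which is too late to affect a printer. Conversely, an open vertex has no colored neighbor in a printer.

If $z\notin O_b$, then $(b,z)$ sees a colored root vertex by time $|z|+\Lambda$, while its open neighbors have time at least $|z|+\Lambda+1$. Its parents are therefore root vertices. They come in pairs of different colors, so $(b,z)$ is removed. ∎

**Lemma 4.** *Boolean combinations of printable sets are printable. If $\Omega,S_1,\dots,S_r$ are printable, then so is the set of points colored by their sweep.*

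*Proof.* Apply Lemma 3 to a single edge between $a_1$ and a root $\rho$. This shows that the complement of a finite union of printable sets is printable, which gives the first claim.

For the second, take a root $\rho$ with $O_\rho=\Omega$ and, for each $i$, a leg $\rho,f_i,a_i$ with $O_{f_i}=S_i$. Add two fully open legs of length three, each ending in a further player. Every open vertex of a leg outside the root fiber is strictly nearest to the player of that leg. Thus fiber $f_i$ is colored with lag 1, and the two other fibers next to $\rho$ are colored with lag 2.

In the root fiber all lags are at least 2, and the vertices of lag 2 are colored exactly as in the sweep. Every remaining open vertex sees both extra colors and is removed with lag 3. Lemma 3 turns this maze into a printer. ∎

The next lemma extends stripes from the boundary of a region to its interior. Let $g\colon\mathbb N^3\to\mathbb Z$ be linear with coefficients in $\{-1,0,1\}$. Let $C\subseteq\mathbb Z$ be a set whose elements differ by at least three. It cuts the real line into closed intervals. Assign these alternately to two unions $J_1$ and $J_2$, so that $J_1\cap J_2=C$.

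**Lemma 5.** *Let $B\subseteq\Omega$, and suppose that every $z\in\Omega\setminus B$ has predecessors in $\Omega$ with values $g(z)-1$ and $g(z)+1$. If $\Omega$ and both sets $S_i=\{z\in B:g(z)\in J_i\}$ are printable, then so is $\{z\in\Omega:g(z)\in C\}$.*

*Proof.* We show by induction that the sweep gives $z\in\Omega$ color $i$ exactly if $g(z)\in J_i\setminus C$. If $g(z)\in C$, then $z$ lies in both sources or has predecessors of both colors.

If $g(z)\in J_i\setminus C$, then all predecessors have values in $J_i$, so $I(z)\subseteq\{i\}$. Moreover, $z$ lies in $S_i$ or has a predecessor of color $i$, because $g(z)-1$ and $g(z)+1$ are not both in $C$. Lemma 4 completes the proof. ∎

Our machine will run in the *sheet* $F=\{z: z_1-z_2\in\{0,1\}\}$. The map $z\mapsto(u,w):=(z_1+z_2,z_3)$ is a graph isomorphism from $F$ to $\mathbb N^2$. We put

$$g:=u-w,\qquad h:=2w-u,\qquad\text{so that}\qquad u=2g+h,\quad w=g+h.$$

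Every pair $(g,h)\in\mathbb N^2$ names one point of $F$. The edges of $F$ change $(g,h)$ by $\pm\sigma$ or $\pm\sigma'$, where $\sigma=(1,-1)$ and $\sigma'=(-1,2)$. A set $\{z\in F: g\in A,\ h\in A'\}$ is *basic* if each of $A$ and $A'$ has the form $\{c\}$ or $c+3\mathbb N$ with $c\in\mathbb N$.

**Lemma 6.** *Basic sets are printable.*

*Proof.* We use Lemma 4 throughout.

**Step 1: Coordinates and differences.** Sweeping $\mathbb N^3$ from $\{z_i=1\}$ gives $\{z_i\ge1\}$. With the elementary printers, we obtain all sets $\{z_i=c\}$ and $\{z_i\ge c\}$, and hence all finite sets. Lemma 5 with $\Omega=\mathbb N^3$ and $B=\{z_i=0\}\cup\{z_j=0\}$ gives $\{z_i-z_j=c\}$ for all $c\in\mathbb Z$. Sweeping $\{z_i-z_j\neq c-1\}$ from $\{z_j=0,\ z_i\ge c\}$ gives $\{z_i-z_j\ge c\}$. In particular, every ray $p+\mathbb N\mathbf 1$ is printable.

**Step 2: Period two.** Let $W_L$ be the infinite path that starts at $0$ and repeatedly makes $L$ steps $e_1$, then $L$ steps $e_2$, then $L$ steps $e_3$. The path $p+W_1$ is a union of three rays. Sweep it with these rays as three sources. Consecutive vertices lie in different sources, so a vertex is colored exactly if the previous one is not. Intersecting the colored set with $p+\mathbb N\mathbf 1$ gives $p+2\mathbb N\mathbf 1$. Note that (2) forbids such an oscillation in the plane.

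**Step 3: Period six.** The set

$$\Omega=(p+W_6)\cup(p+2\cdot\mathbf 1+W_6)\cup(p+4\cdot\mathbf 1+W_6)$$

is a finite union of sets $q+2\mathbb N\mathbf 1$, so it is printable. Suppose that a vertex of the first path were equal or adjacent to a vertex of another. Then the difference of two vertices of $W_6$ would have all coordinates between 1 and 5. This is impossible, since a subpath using all three directions contains six steps in one of them. Hence sweeping $\Omega$ from $\{p\}$ colors exactly $p+W_6$. Intersecting with $p+\mathbb N\mathbf 1$ gives $p+6\mathbb N\mathbf 1$.

**Step 4: Two families of stripes.** Let $F^+=\{z\in F:h\ge0\}=\{z\in F:z_3\ge z_1\}$. This set and its subsets $\{h=c\}$ are printable by Step 1.

We apply Lemma 5 to $\Omega=F^+$, the function $g=z_1+z_2-z_3$, and $C=A$. For $B$ we take the rays $\mathbb N\mathbf 1$ and $e_1+\mathbb N\mathbf 1$ together with the axis $\mathbb Ne_3$. Outside $B$ we can decrease either $u$ or $w$ within $F^+$, which gives the required predecessors. On the rays we have $g=z_2$, so there each source has eventual period six and is printable by Step 3. On the axis we have $g=-z_3$, so there each source is finite or cofinite. Thus $\{z\in F^+:g\in A\}$ is printable.

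For $\delta\in\{0,1\}$ and $0\le j<6$, sweep the plane $\{z_1-z_2=\delta\}$ from $\delta e_1+j\mathbf 1+6\mathbb N\mathbf 1$. Inside this plane the color can only move in direction $e_3$, so we obtain $\{z\in F^+:u\equiv2j+\delta\pmod{12}\}$.

Since $h=u-2g$, the residues of $u$ and $g$ modulo 3 determine that of $h$. Every basic set is therefore a Boolean combination of the sets obtained so far. ∎

It remains to place such constructions inside a full grid.

**Observation 2.** *A graph obtained from a finite simple graph by subdividing every edge once and then attaching pendant trees is an induced subgraph of a hypercube.*

*Proof.* Map each original vertex $q$ to $e_q$, and the midpoint of an edge $qq'$ to $e_q+e_{q'}$. Map each further vertex to the image of its parent in the tree plus a new unit vector. ∎

Let $K$ be a finite induced subgraph of a locally finite graph $G$. We call the vertices at distance one from $K$ *walls*, and those at distance two *posts*. We say that $K$ is *fenced* if every wall is adjacent to at least two posts.

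**Lemma 7.** *If $K$ is fenced in $G$, then every profile on $K\square Z$ extends by finitely many players to a profile on $G\square Z$ with the same outcome on $K\square Z$. The extension does not depend on $Z$.*

*Proof.* Let $Q=\{0,\dots,R\}^3$ be the smallest such cube containing the $Z$-coordinates of all seeds. Put a new player on $(b,z)$ for every post $b$ and every $z\in Q$.

Each $z\in Z$ has a unique nearest point in $Q$, say at distance $\delta(z)$. By Observation 1, the copy of $z$ in a post fiber is colored at time $\delta(z)$ by a player from that fiber. The copy of $z$ in a wall fiber is still blank at that time and sees two colors, so it is removed. Hence no color enters or leaves $K\square Z$. ∎

To make shares large, we attach most of a hypercube to one vertex. Let $K$ be an induced subgraph of $H_{s_0}$ with all weights at most $\kappa$, and let $\omega\in K$. Put $\theta:=\kappa+9$ and let $s\ge s_0+\theta+3$. Starting from $c_{|\omega|}:=\omega$, add new unit vectors one at a time to get a chain of vertices $c_j$ of weight $j\le\theta-1$.

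Let $K^+\subseteq H_s$ be induced by $K$, the chain, and all vertices of weight at least $\theta$. The added part is connected and is attached to $K$ only at $\omega$. A coordinate is *spare* if neither $K$ nor the chain uses it.

**Lemma 8.** *The graph $K^+$ is fenced in $H_s$.*

*Proof.* We identify vertices with sets of coordinates. Let $b$ be a wall of weight $j$.

**Case 1:** $j\le\theta-3$. Then $b$ is adjacent to $K$ or to the chain, so it contains at most one spare coordinate. Let $i$ be a spare coordinate outside $b$. The vertex $b+e_i$ has weight at most $\theta-2$, and its only neighbor without coordinate $i$ is $b$. Hence it is a post. Any three spare coordinates offer at least two choices of $i$.

**Case 2:** $j\in\{\theta-2,\theta-1\}$. Fix $i_0\in b\setminus c_j$. There are at least two ways to delete a coordinate other than $i_0$ from $b$ so that the result does not contain $c_{j-2}$. The result is not contained in $c_j$ either. Since $c_{j-2}$, $c_{j-1}$, and $c_j$ are the only vertices of $K^+$ of their weights, the result is a post. ∎

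*Proof of Theorem 2.* By Minsky [11], there is a fixed deterministic two-counter machine with the following property. From any Turing machine one can compute initial counter values on which it halts if and only if the Turing machine does. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero.

*The maze.* We represent the counter values $(\alpha,\beta)$ by the point $(g,h)=(3\alpha+1,3\beta+1)$. These points form a basic set $X$. The four vectors $\pm\sigma,\pm\sigma'$ are nonzero and distinct modulo 3. Hence each translate of $X$ is an independent set, and two translates differing by $\sigma$ or $\sigma'$ together induce a perfect matching.

The graph $K$ has a vertex $q$ with $O_q=X$ for each state. For each transition from $q$ to $q'$ we add a path between these vertices.

- For an increment, use the steps $\sigma,\sigma',\sigma$ three times for the first counter, or $\sigma,\sigma'$ three times for the second. Their sum is $(3,0)$ or $(0,3)$. Let $X=X_0,X_1,\dots,X_r\subseteq X$ be the successive translates, all of which are basic. The path has length $2r$, and its inner vertices carry the open sets
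$$X_0\cup X_1,\quad X_1,\quad X_1\cup X_2,\quad X_2,\quad\dots,\quad X_{r-1}\cup X_r.$$
- For a decrement, use an increment path from $q'$ to $q$.
- For a zero test, use a path of length six. Its inner vertices carry the basic subset of $X$ on which the counter is zero.

The open vertices so far induce a subdivision of the undirected configuration graph of the machine. Attach a path $a_1,f$ to the initial state through $f$, where $O_f$ consists of the single point representing the initial values. Attach a fully open *exit* $\omega$ to the halting state.

Player 1 is alone in this maze, so she colors her connected component. Since the machine is deterministic, the set of configurations from which it halts is closed under both successors and predecessors. Hence she reaches the exit for $Z=\mathbb N^3$ if and only if the machine halts. The same holds for every sufficiently large cube.

*The embedding.* The complement of $O_f$ is a union of three sets $\{z_i\ne c\}$ with $c\ge1$. Their elementary printers have one vertex and lag at most 0, whatever the input. So Lemmas 3, 4, and 6 yield a graph $K'$ that does not depend on the input. All transition paths have even length at least six, so by Observation 2, $K'$ is an induced subgraph of a fixed hypercube $H_{s_0}$.

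If $d\ge s_0+6$, then $K'\subseteq\mathbb N^{d-3}$ leaves three coordinates spare, and it is fenced by the argument of Case 1 of Lemma 8. Lemma 7 now reduces the halting problem to PREDICTION on $\mathbb N^d$, with target $(\omega,0)$.

For the other claims, form $(K')^+\subseteq H_s$ at the exit and add its new vertices to the maze as fully open. They need no printers, so Lemma 3 realizes the enlarged maze on $(K')^+$. Apply Lemmas 8 and 7. If the machine halts, then Player 1 colors all fibers of weight at least $\theta$, both for $Z=\mathbb N^3$ and for large cubes. Otherwise she colors no vertex in them. Since $\theta$ is fixed, these fibers form more than a $1-\varepsilon$ fraction of all fibers once $s$ is large. ∎

## 4 Hypercubes

An instance on $H_d$ is given by listing the seeds and the target as binary strings of length $d$. We prove the following.

**Theorem 3.** *PREDICTION on hypercubes is EXP-complete. For every fixed $0<\varepsilon<1/2$, it is EXP-hard to distinguish profiles in which the share of Player 1 is above $1-\varepsilon$ from those in which it is below $\varepsilon$.*

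We again cut a maze out of a product, this time with polynomially many players. Two colors then evaluate an exponentially large circuit inside it.

In this section the open sets $O_b\subseteq H_m$ of a maze are given by lists of equations $z_i=0$ and $z_i=z_j$. Instead of seeds, the maze has two *entrances* $a_1,a_2\in K$. Put $p:=e_1+e_2$. Each open vertex $(a_c,z)$ with $z\ge p$ behaves as if it had an extra neighbor that gets color $c$ at time $|z|$.

**Lemma 9.** *Let such a maze be given, with $K$ an induced subgraph of a hypercube and all weights at most $\kappa=3$. Extend it to $K^+\subseteq H_s$ by fully open fibers. For every $s$ above a bound polynomial in the size of the given maze, one can compute a profile on $H_s\square H_m$ that reproduces the outcome of the extended maze on all open vertices. The running time is polynomial in $s$, $m$, and that size.*

*Proof.* We use fibers $b+\sum_{i\in D}e_i$ with $b\in K$, called *feeders* of $b$. The sets $D$ are pairwise disjoint sets of spare coordinates, and we leave three spare coordinates unused.

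- Each equation of $O_b$ gets two feeders with $|D|=2$. For $z_i=0$, each holds a seed at $e_i$. For $z_i=z_j$, each holds seeds at $e_i$ and $e_j$.
- The entrance $a_c$ gets one feeder with $|D|=3$, which holds the seed of Player $c$ at $p$.

In each case the seeds have weight $|D|-1$ within their fiber. For every wall, choose two posts as in Lemma 8, taking unused spare coordinates in Case 1. Put one player at $0$ in each chosen post fiber. Walls have weight below $\theta=12$, so there are polynomially many players.

A feeder of $b$ has distance $|D|-1$ from the walls $b+e_i$ with $i\in D$, which we call its *own* walls. It has distance at least $|D|$ from $K^+$, from all other walls, and from all chosen posts. Indeed, for vertices of weight at least $\theta-3$ this follows by comparing weights. Every other vertex of $K^+$ avoids $D$. Every other wall avoids $D$ or has the form $b'+e_i$ with $i\in D$ and $b'\in K^+\setminus\{b\}$. A post from Case 1 is one step further from the feeder than its wall.

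It follows that the copy of $z$ in a chosen post fiber is colored by the player of that fiber at time $|z|$. A wall vertex $(b',z)$ has distance at least $|z|+1$ from every seed, with one exception. It has distance exactly $|z|$ from a seed at a point $q\le z$ in a feeder that owns $b'$. There are three possibilities.

- If there is no such seed, then the two posts remove the vertex at time $|z|+1$.
- If there is exactly one, then the vertex gets its color at time $|z|$.
- If there are two, at $e_i$ and $e_j$, then $(b',z-e_i)$ and $(b',z-e_j)$ get different colors at time $|z|-1$, and the vertex is removed.

Thus a wall vertex is colored exactly if its fiber is owned by the feeder of an equation that $z$ violates, or by the feeder of an entrance and $z\ge p$. The only neighbor in $K^+$ of an own wall $b+e_i$ is $b$.

Every vertex $(b,z)$ with $b\in K^+$ is still blank at time $|z|$. If $z$ violates an equation of $O_b$, then the two feeders of this equation remove it. Otherwise its only colored neighbors in walls are those prescribed at the entrances. ∎

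*Proof of Theorem 3.* Simulation solves PREDICTION in time $2^{O(d)}$, so the problem lies in EXP.

*The source problem.* Chandra, Kozen, and Stockmeyer [5] proved that alternating polynomial space equals EXP. We use this in the following form. Positions are strings $x\in\{0,1\}^n$. A *rule* names some bits together with their old and new values, and it applies if the old values are present. Two opponents alternately apply rules from a given list, and whoever cannot move loses. We are given an odd number $N$ in binary and a position $x_0$ from which all plays have fewer than $N$ moves. It is EXP-hard to decide whether $x_0$ is lost for the mover.

To see this, take the configurations of an alternating machine that halts on every branch. Normalize it so that existential and universal states alternate, accepting halts are universal, and rejecting halts are existential. Each transition at each tape cell then gives one rule.

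Define $\mathrm{lost}_0(x)$ to be false, and let $\mathrm{lost}_{j+1}(x)$ hold if and only if no move from $x$ leads to a position $y$ with $\mathrm{lost}_j(y)$. By induction on the length of plays, $\mathrm{lost}_N(x_0)$ is the desired answer.

*The maze.* Write $j$ in binary with as many bits as $N$. Encode $(j,x)$ as $z(j,x)\in H_m$ by doubling every bit of the string $(1,j,x)$. A fiber is *frozen* if its equations include all $z_{2i-1}=z_{2i}$. Its open vertices are then pairwise nonadjacent. For $z\ge p$, the equations $z_{2i}=0$ and $z_{2i}=z_1$ prescribe the value of a bit.

The graph $K$ has three vertices $q_0,q_1,q_2$, which are frozen and have no further equations. We call $(q,z(j,x))$ the *node* $(q,j,x)$. We connect the nodes according to the following arcs, where $c\in\{1,2\}$:

$$\begin{aligned}
(q_c,j,x)&\to(q_c,j+1,x),\\
(q_c,j,x)&\to(q_0,j+1,x)&&\text{if } j+1\equiv c\pmod 2,\\
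(q_0,j,y)&\to(q_0,j+1,x)&&\text{if there is a move from } x \text{ to } y.
\end{aligned}$$

These arcs are described by polynomially many rules on $(j,x)$, since the reverse of a rule is a rule and incrementing $j$ takes one rule for each carry length.

Put $\Delta:=4m+6$. Consider a rule leading from $q$ to $q'$ that changes $\mu$ bits from 0 to 1 and $\nu$ bits from 1 to 0. We add a path of length $\Delta-4\nu$ from $q$ to $q'$. Its first inner vertex is frozen and prescribes the old values. The second is frozen except on the changed bits. All further inner vertices are frozen and prescribe the new values.

For $z\ge p$, each application of the rule gives a *corridor* from a node $(q,z)$ to a node $(q',z')$. It consists of a path, a subcube of dimension $2(\mu+\nu)$ entered and left at opposite corners, and another path. Corridors meet only at their ends, and the remaining subcubes are attached to nothing. The length of a corridor is

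$$\Delta-4\nu+2(\mu+\nu)=\Delta+|z'|-|z|.\tag{3}$$

For $c=1,2$, attach to $q_c$ an entrance $a_c$ that is frozen and prescribes $j=0$. Attach a path $f,\omega$ to $q_0$, where $f$ is frozen and prescribes $(N,x_0)$, and the exit $\omega$ is fully open. Observation 2 embeds $K$ with weights at most 3. We form $K^+$ at $\omega$.

All fibers before the exit satisfy $z_1=z_2$. So colors stay in the part $z\ge p$ until they reach the exit, and they can reach it only through the node $(q_0,N,x_0)$. To find the fate of this node, we may therefore ignore $f$ and everything beyond it.

*The timing.* Give the node $(q,j,x)$ the *due time* $|z(j,x)|+2+j\Delta$, and give an entrance vertex $(a_c,z)$ the due time $|z|+1$. Inside a corridor, add the distance from its start to the due time of its start. By (3), adjacent due times differ by exactly one, so no vertex is settled early.

Call a vertex *punctual* if it is colored at its due time. If the start of a corridor is punctual, then so is its interior, with the same color. Otherwise no interior vertex is punctual. Hence a node with a punctual in-neighbor is settled at its due time, and its parents carry exactly the colors of its punctual in-neighbors.

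It follows that all nodes $(q_c,j,x)$ with $c\in\{1,2\}$ are punctual with color $c$. No node $(q_0,0,x)$ is punctual. We claim that $(q_0,j+1,x)$ is punctual with the color $c\equiv j+1\pmod2$ if $\mathrm{lost}_{j+1}(x)$ holds, and is removed otherwise. Indeed, it receives color $c$ from $(q_c,j,x)$. By induction, it receives the other color exactly if some move from $x$ leads to a position $y$ with $\mathrm{lost}_j(y)$.

Since $N$ is odd, the node $(q_0,N,x_0)$ gets color 1 if $x_0$ is lost, and is removed otherwise. In the first case Player 1 passes through the exit unopposed and colors every fiber of weight at least 12. In the second case these fibers stay blank. Apply Lemma 9 with $s$ so large that they form more than a $1-\varepsilon$ fraction of $H_s$. This proves the claim on shares, and any vertex in these fibers serves as the target for PREDICTION. ∎

## 5 Conclusion

We asked whether the outcome of a diffusion game on a grid or hypercube can be predicted from the positions of the players. When bounded sides are allowed freely, two is exactly the largest number of unbounded sides for which prediction is decidable. On hypercubes it is EXP-complete, and even a rough estimate of a payoff is EXP-hard. Thus no efficiently computable rule extends the description of ties in [3] to arbitrary profiles.

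Several questions remain. Our construction needs a large dimension, which we did not try to optimize, and we do not know whether PREDICTION is decidable on $\mathbb N^3$ itself. The number of players in Theorem 2 grows with the input, so one may ask whether a fixed number suffices. Finally, our profiles are not designed to be equilibria, and it would be interesting to know how hard it is to recognize a Nash equilibrium on a hypercube.

## References

[1] N. Alon, M. Feldman, A. D. Procaccia, and M. Tennenholtz. A note on competitive diffusion through social networks. *Information Processing Letters*, 110(6):221–225, 2010.

[2] F. Becker, D. Maldonado, N. Ollinger, and G. Theyssier. Universality in freezing cellular automata. arXiv:1805.00059, 2018.

[3] L. Bulteau, V. Froese, and N. Talmon. Multi-player diffusion games on graph classes. *Internet Mathematics*, 12(6):363–380, 2016. arXiv:1412.2544.

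[4] H. Cairns. Some halting problems for abelian sandpiles are undecidable in dimension three. arXiv:1508.00161, 2015.

[5] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

[6] C. Dürr and N. K. Thang. Nash equilibria in Voronoi games on graphs. In *Proc. 15th ESA*, pages 17–28, 2007.

[7] H. Enomoto, M. Hachimori, S. Nakamura, M. Shigeno, Y. Tanaka, and M. Tsugami. Pure-strategy Nash equilibria on competitive diffusion games. *Discrete Applied Mathematics*, 244:1–19, 2018.

[8] S. R. Etesami and T. Başar. Complexity of equilibrium in diffusion games on social networks. arXiv:1403.3881, 2014.

[9] E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 30(2):187–189, 1980.

[10] P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing*, 38(6):2330–2355, 2009.

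[11] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[12] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71(3):181–185, 1986.

[13] E. L. Post. Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic*, 12(1):1–11, 1947.

[14] E. Roshanbin. The competitive diffusion game in classes of graphs. In *Proc. 10th AAIM*, pages 275–287, 2014.

[15] S. Stylianou. Voronoi games on the discrete hypercube: four-player equilibria. arXiv:2510.25392, 2025.
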